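# The Limits of Scaled PCA: How Many Irrelevant Factors Can It Filter Out?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many irrelevant factors the scaled PCA (s-PCA) can filter out. Suppose that $r$ factors explain at most a share $\omega$ of the variance of each of $N$ predictors, the target is a Gaussian random combination of the factors plus Gaussian noise, and the sample is long relative to $r$. Whatever the loadings and idiosyncratic errors, the first s-PCA factor is inconsistent if the limit of $r\log N/N$ exceeds $3\omega/(2+\omega)$. This constant is exact: with Gaussian loadings and errors, the factor is consistent below it. Extracting up to $N^\kappa$ factors, $\kappa<1$, does not change the order $N/\log N$ when the eigenvalues of the sample correlation matrix are bounded away from zero. That condition cannot be dropped: in a nearly collinear panel, two s-PCA factors handle $r=(N+1)/2$.

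JEL codes: C12, C38, C53

Keywords: Forecasting, Scaled PCA, Many Factors, Lower Bound, Overfitting

## 1 Introduction

Principal component analysis (PCA) is the standard way to compress a large panel of predictors before forecasting (Stock and Watson, 2002). It returns the same factors whatever is being forecast. Huang, Jiang, Tong, and Zhou (2019) therefore introduce the scaled PCA (s-PCA), which multiplies each predictor by its own regression slope before extracting components. They argue that the first s-PCA factor removes both idiosyncratic noise and common factors unrelated to the target. With $N$ predictors and $T$ observations, they state the convergence rate $C_{NT}^{-1}$, where $C_{NT}=\min(\sqrt N,\sqrt T)$.

In this paper, we ask how far such a result can be extended as the number of factors, $r$, grows. For a hand-picked target there need be no obstacle, since it may have a block of predictors to itself. The appeal of the s-PCA, however, is that one panel can serve many targets. We therefore draw the target's direction in the factor space at random, and allow the panel to be as favorable as possible.

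Our main result is an exact ceiling. Suppose that the target is Gaussian, $r/T\to0$, and the factors explain at most a share $\omega$ of each predictor's variance. The largest number of factors at which the first s-PCA factor can be consistent is asymptotically

$$c(\omega)\frac{N}{\log N},\qquad c(\omega)=\frac{3\omega}{2+\omega}.$$

No choice of loadings or idiosyncratic errors does better. Gaussian loadings and errors attain the ceiling, with convergence rate $\sqrt r/C_{NT}$ below it. Just above it, the estimated factor in that model is asymptotically orthogonal to the true one.

We then ask whether extracting more factors helps. If the sample correlation matrix has eigenvalues bounded away from zero, even $N^{0.99}$ factors change the ceiling only by a constant multiple. In contrast, we construct a nearly collinear panel in which two s-PCA factors reproduce, to any desired accuracy, the regression on $(N+1)/2$ true factors. Over all panels, the ceiling thus jumps from order $N/\log N$ to order $N$ at the second factor.

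The same bound measures overfitting. For a Gaussian white noise target and $T\gg N/\log N$, the smallest critical value for the first factor's $t$-statistic that is valid for all panels is asymptotically $\sqrt{N/\log N}$. Seeking a critical value that protects against the worst design follows Berk, Brown, Buja, Zhang, and Zhao (2013).

Our work belongs to the literature on supervised factor extraction, which includes Bair, Hastie, Paul, and Tibshirani (2006), Bai and Ng (2008), and Giglio, Xiu, and Zhang (2023). Huang, Jiang, Li, Tong, and Zhou (2022) and Gao and Tsay (2023) give conditions under which scaling improves on the PCA. Hounyo and Li (2026) show that the s-PCA fails when too few predictors are informative. These studies hold the number of factors fixed. The limit found here applies even when every predictor is free of idiosyncratic noise.

Mathematically, the closest work is on phase retrieval. The s-PCA matrix has the form of the spectral initializer of Netrapalli, Jain, and Sanghavi (2013). For Gaussian measurements in dimension $r$, Candès, Li, and Soltanolkotabi (2015) show that order $r\log r$ measurements suffice. Chen and Candès (2017) explain how the largest measurements cause the logarithm, and remove it by truncation. Lu and Li (2020) and Mondelli and Montanari (2019) obtain sharp thresholds for bounded weights. Our Gaussian result sharpens the mechanism of Chen and Candès and adds idiosyncratic noise and multiple components. Our main contributions, which to our knowledge are new, are the bounds for arbitrary panels and the two-factor construction.

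Section 2 presents the setting and the results. Section 3 gives two applications, and Section 4 concludes. All proofs are in the Appendix.

## 2 Methodology

This section writes the s-PCA in geometric form, explains the ceiling in simple cases, and then states the general results.

### 2.1 s-PCA

Let $x_1,\dots,x_N\in\mathbb R^T$ be the nonzero predictor series and let $y=(y_{1+h},\dots,y_{T+h})'$ be the target. We omit intercepts, which would only replace $\mathbb R^T$ by the subspace orthogonal to the constant. With $\hat\beta_i$ the slope of $y$ on $x_i$, the scaled predictor is

$$\hat\beta_ix_i=g_ia_i,\qquad a_i=\frac{x_i}{\|x_i\|},\qquad g_i=a_i'y. \tag{1}$$

The s-PCA factors are the leading eigenvectors of

$$M=\sum_{i=1}^N g_i^2a_ia_i'. \tag{2}$$

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $M$, and let $P_K$ project on its first $K$ eigenvectors. Ties may be broken by any measurable rule, and eigenvectors with eigenvalue zero are dropped. The explained sum of squares of the $K$-factor forecasting regression is

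$$Q_K=\|P_Ky\|^2.$$

The factor model is

$$x_i=G\lambda_i+\varepsilon_i,\qquad y=Z+e,\qquad Z=G\theta, \tag{3}$$

where $G$ is a fixed $T\times r$ matrix with $G'G/T=I_r$. After a rotation, $Z$ is the relevant factor and the other $r-1$ are irrelevant. Write $\Pi=GG'/T$. The communality $\|\Pi a_i\|^2$ is the share of predictor $i$ explained by the factors.

The quantity $Q_K$ counts factors. If $y$ is standard normal on the factor space, then $\|y\|^2\approx r$, and recovering it requires $Q_K\approx r$.

### 2.2 Analytical Comparison in Simple Cases

Consistency depends on the panel even when $r=2$. Take

$$x_{1,t}=Z_t+2E_t+u_{1,t},\qquad x_{2,t}=Z_t-2E_t+u_{2,t},$$

with independent standard normal components. The predictors have equal variances, equal slopes, and negative covariance. In population, the first factor of both the PCA and the s-PCA is therefore proportional to $x_{1,t}-x_{2,t}$, which is uncorrelated with the target.

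With $N/2$ predictors of each type, the population factor converges to $E_t$. This panel meets the assumptions of Huang, Jiang, Tong, and Zhou (2019), so their consistency statement needs further conditions. Their proof absorbs the irrelevant factors into an error term that it then treats as weakly dependent. We therefore study what the best panel can achieve.

The rest of this subsection is informal. Let $y$ be standard normal on the factor space and suppose there is no idiosyncratic noise. One PCA factor then has expected explained sum of squares equal to one.

For the s-PCA, first let the $a_i$ be uniform on the unit sphere of the factor space. Averaged over the $a_i$, the matrix $M$ has eigenvalue about $3N/r$ along $y$ and $N/r$ in the other directions. However, the best single predictor has $g_i^2\approx2\log N$ and creates an eigenvalue near $N/r+2\log N$. The target wins when $r<N/\log N$.

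Could another panel do better? Put $\ell=\log N$ and $\bar s=N^{-1}\sum_{i,j}(a_i'a_j)^2$. After exceptional predictors are set aside, we show that, approximately,

$$\mu_1Q_1\le y'My\approx3N,\qquad \mu_1^2Q_1\le\|My\|^2\approx9N\bar s,\qquad \mu_1\ge2\ell+\bar s.$$

If $Q_1>N/\ell$, the first relation gives $\mu_1<3\ell$. The other two give $\mu_1\ge2\ell+\mu_1^2/(9\ell)$, which forces $\mu_1\ge3\ell$. The correlation needed to pool information across predictors also strengthens the competing eigenvalues.

### 2.3 The Exact Limit of the First Factor

Our bound places no structure on the predictors.

**Assumption 2.1.** *The unit vectors $a_1,\dots,a_N$ are fixed, and $y\sim\mathcal N(0,\Gamma)$ with $\Gamma\preceq I_T$ and $a_i'\Gamma a_i\le\omega$ for all $i$, where $\omega\in(0,1]$.*

**Proposition 2.1.** *There is a sequence $\eta_N\to0$, depending only on $N$, such that under Assumption 2.1,*

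$$\mathbb E\Big(Q_1-c(\omega)\frac N{\log N}\Big)_+\le\eta_N\frac N{\log N}.$$

To apply this bound to model (3), we draw the target's direction at random.

**Assumption 2.2.** *$\theta\sim\mathcal N(0,I_r/r)$, $e\sim\mathcal N(0,\sigma^2I_T)$, and the panel are mutually independent. The constant $\sigma\ge0$ is fixed, $N\to\infty$, and $r/T\to0$.*

**Corollary 2.1.** *Let Assumption 2.2 hold, with $\max_i\|\Pi a_i\|^2\le\omega+o_p(1)$ and $r\log N/N\to\rho\in(0,\infty]$. Then*

$$\frac{Q_1}{\|y\|^2}\le\frac{c(\omega)}{\rho}\cdot\frac1{1+\sigma^2}+o_p(1).$$

*If $\rho>c(\omega)$, there is $\eta>0$ such that $T^{-1/2}\|Z-P_1Z\|\ge\eta$ with probability tending to one.*

Here $1/(1+\sigma^2)$ is the limiting $R^2$ of the true factor. Above the ceiling, every panel therefore fails for all but a vanishing fraction of target directions. The next model shows that the constant cannot be lowered.

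**Assumption 2.3.** *The vectors $\lambda_i\sim\mathcal N(0,\omega I_r/r)$ and $\varepsilon_i\sim\mathcal N(0,(1-\omega)I_T)$ are all independent, $\omega\in(0,1]$ is fixed, and $r/N\to0$.*

**Proposition 2.2.** *Let Assumptions 2.2 and 2.3 hold. Let $1\le K\le N^\kappa$ for a fixed $\kappa<1$, and let $r\log(N/K)/N\to\rho\in[0,\infty]$.*

*(i) If $\rho<c(\omega)$, then $T^{-1/2}\|Z-P_KZ\|=O_p(\sqrt r/C_{NT})$.*

*(ii) If $\rho>c(\omega)$, then $T^{-1/2}\|P_KZ\|=O_p(\sqrt r/C_{NT})$.*

*(iii) For every $\rho$, the angle between $\sum_i\hat\beta_ix_i$ and $Z$ is $O_p(\sqrt r/C_{NT})$.*

*The same conclusions hold if $\theta$ is any fixed unit vector.*

For fixed $r$, part (i) gives the rate $C_{NT}^{-1}$. For $r$ of order $N/\log N$, the communalities in this model converge uniformly to $\omega$, so part (i) with $K=1$ matches Corollary 2.1.

The sum in part (iii) is the first partial least squares factor (see Kelly and Pruitt, 2015). Above the ceiling, the scaled predictors still contain the signal, and taking their principal components loses it.

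### 2.4 The Limit with More Factors

With Gaussian loadings, extracting $\sqrt N$ factors only doubles the ceiling. The order $N/\log N$ persists for every panel that is far from collinear.

**Proposition 2.3.** *Fix $\kappa\in[0,1)$ and $\psi>0$. Under Assumption 2.1, if the correlation matrix $(a_i'a_j)_{i,j}$ has smallest eigenvalue at least $\psi$ and $K\le N^\kappa$, then, uniformly,*

$$\mathbb EQ_K\le\Big(\frac{3\omega}{\psi(1-\kappa)}+o(1)\Big)\frac N{\log N}.$$

For such panels, which require $T\ge N$, the $K$-factor $R^2$ under Assumption 2.2 tends to zero when $r\log N/N\to\infty$.

The eigenvalue condition is essential. Let $2\le r<T$, let $G_{(j)}$ be the columns of $G$, and let $\varepsilon$ be orthogonal to them with $\|\varepsilon\|^2=T$. For $0<\delta<1$, consider the $N=2r-1$ predictors

$$G_{(1)}\pm\delta G_{(j)}\quad(j=2,\dots,r),\qquad G_{(1)}+\beta\varepsilon,\qquad \beta^2=\frac{2N}{N-1}\,\delta^2(1-\sqrt\delta). \tag{4}$$

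**Proposition 2.4.** *For panel (4) with $r$ and $T$ fixed, $P_2y\to\Pi y$ as $\delta\to0$, for Lebesgue almost every $y$.*

Under Assumption 2.2, $T^{-1/2}\|\Pi y-Z\|=O_p(\sqrt{r/T})$. If $\delta$ shrinks fast enough with the sample, two s-PCA factors are therefore consistent with $r=(N+1)/2$.

In this panel, the first factor absorbs $G_{(1)}$. The pairing of signs cancels, to first order, the competing eigenvalues caused by large slopes. The noise in the last predictor is tuned to lie just below the remaining eigenvalues, and its interaction with them lifts the target's direction to the top.

## 3 Applications

We apply these results to the two usual tests of a forecasting factor.

### 3.1 In-sample Results

The s-PCA factor is built from the target, so its $t$-statistic need not be standard normal when there is no predictability.

**Corollary 3.1.** *Let $y\sim\mathcal N(0,\sigma^2I_T)$, $\sigma>0$, be independent of the predictors. Let $t$ be the ordinary $t$-statistic of $y$ on the first s-PCA factor. If $N\to\infty$ and $T\log N/N\to\infty$, then for each fixed $b>0$,*

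$$\sup_{\text{panels}}\ \mathbb P\Big(|t|>b\sqrt{N/\log N}\Big)\to\begin{cases}0,&b>1,\\1,&b<1.\end{cases}$$

In the worst case, one s-PCA factor thus fits as much noise as $N/\log N$ fixed regressors. By Proposition 2.4, two factors can fit as much as $(N+1)/2$ regressors. These worst-case statements do not imply that any particular reported statistic is spurious.

### 3.2 Out-of-sample Results

A longer sample does not remove the ceiling. Suppose that all second moments are known, the factors $G_t$ have identity covariance, and they explain at most a share $\omega$ of each predictor's variance. Let the target be $\theta'G_t$ plus noise uncorrelated with the factors and predictors, and let $f_\theta$ be its first population s-PCA factor.

The out-of-sample $R^2$ of $f_\theta$, relative to that of the true factor, is $\mathrm{Corr}^2(f_\theta,\theta'G_t)$. We take this to be zero if all slopes vanish.

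**Corollary 3.2.** *If $\theta$ is uniform on the unit sphere of $\mathbb R^r$, then for every such population,*

$$\mathbb E_\theta\,\mathrm{Corr}^2(f_\theta,\theta'G_t)\le\big(c(\omega)+\eta_N\big)\frac N{r\log N}.$$

This bound involves only second moments, so the data need not be normal.

## 4 Conclusion

For a Gaussian target with a random direction in the factor space, the first s-PCA factor can handle asymptotically $\frac{3\omega}{2+\omega}N/\log N$ factors, and no panel with communalities at most $\omega$ allows more. Up to $N^\kappa$ components leave this order unchanged when the predictors are far from collinear. With near collinearity, two components can handle $(N+1)/2$ factors.

We have not determined the best constants over all panels for two or more components. In particular, for a standard normal target and $T>N$, the largest value of $\mathbb EQ_2/N$ lies asymptotically between $1/2$ and $1$. We leave its exact value open.

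## Appendix: Proofs

Throughout, matrix norms are operator norms, and

$$\ell=\log N,\qquad k=\lceil N/\ell^2\rceil,\qquad M_B=\sum_{i\in B}g_i^2a_ia_i'.$$

We use three standard facts.

**(F1)** If $g$ is Gaussian with covariance at most $DI$, and $F$ is locally Lipschitz with polynomial growth, then $\mathrm{Var}\,F(g)\le D\,\mathbb E\|\nabla F(g)\|^2$. This is the Gaussian Poincaré inequality (Boucheron, Lugosi, and Massart, 2013, Theorem 3.20).

**(F2)** Let $z_1,\dots,z_n\in\mathbb R^d$ be i.i.d., with $\mathbb P(|z_1'v|>x)\le2e^{-x^2/(2\nu)}$ for all unit $v$ and all $x>0$. Then $\|\sum_i(z_iz_i'-\mathbb Ez_iz_i')\|=O_p(\nu(\sqrt{nd}+d))$ (Vershynin, 2012, Theorem 5.39 and Remark 5.40).

**(F3)** If $n/d\to0$, all singular values of a standard Gaussian $d\times n$ matrix are $\sqrt d\,(1+o_p(1))$ (Vershynin, 2012, Corollary 5.35). Hence $n$ independent uniform unit vectors in $\mathbb R^d$ have Gram matrix $I_n+o_p(1)$.

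### A. Proof of Proposition 2.1

Fix $\epsilon\in(0,1/2)$. All $O(\cdot)$ and $o(\cdot)$ terms depend only on $\epsilon$ and $N$. Write $C_{ij}=a_i'\Gamma a_j$ and $v_i=C_{ii}\le\omega$.

Let $u$ be the leading unit eigenvector, and put

$$q=u'y,\qquad q_B=\frac{u'M_By}{\mu_1},$$

with both set to zero if $M=0$. Then $Q_1=q^2$, and the $q_B$ sum to $q$ over any partition of the indices. We have $\mu_1\ge a_i'Ma_i\ge g_i^2$. Also $(u'M_By)^2\le(u'M_Bu)(y'M_By)\le\mu_1\sum_Bg_i^4$. Hence

$$q_B^2\le\frac1{\mu_1}\sum_{i\in B}g_i^4\le\sum_{i\in B}g_i^2,\qquad |q_B|\le\frac{\|M_By\|}{\mu_1}. \tag{5}$$

In particular, for every event $\mathcal F$,

$$\mathbb Eq_B^2\le\sum_{i\in B}v_i,\qquad \mathbb E[q_B^2\mathbf 1_{\mathcal F}]\le\sqrt3\,N\,\mathbb P(\mathcal F)^{1/2}. \tag{6}$$

It suffices to prove that

$$|q|\le(1-\epsilon)^{-3/2}\sqrt{c(\omega)N/\ell}+U,\qquad U\ge0,\quad\mathbb EU^2=O(N/\ell^2). \tag{7}$$

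Indeed, squaring gives $\mathbb E(Q_1-c(\omega)N/\ell)_+\le\{(1-\epsilon)^{-3}-1+o(1)\}N/\ell$, and $\epsilon$ is arbitrary.

**Step 1: Reduction to weak dependence.** Let $\mathcal I=\{i:v_i\ge\ell^{-2}\}$. By (6), $|q_{\mathcal I^c}|$ can be included in $U$. If $|\mathcal I|\le k$, so can $|q_{\mathcal I}|$. We therefore assume $|\mathcal I|>k$, and put $\bar M=\mathbb EM_{\mathcal I}=\sum_{\mathcal I}v_ia_ia_i'$.

A nonnegative quadratic form $Y$ in a centered Gaussian vector, with mean one, is a convex combination of independent $\chi_1^2$ variables. Thus $\mathbb Ee^{-Y/(2x)}\le(1+1/x)^{-1/2}$, and $\mathbb P(Y\le x)\le2\sqrt x$.

If $\|\bar M\|>\ell^{10}$, apply this to the quadratic form of $M_{\mathcal I}$ at a leading eigenvector of $\bar M$. It gives $\mathbb P(\mu_1\le\ell^2)\le2\ell^{-4}$. Then (5) and (6) yield $\mathbb Eq^2=O(N/\ell^2)$, and (7) holds. We may therefore assume

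$$\Big\|\sum_{i\in\mathcal I}a_ia_i'\Big\|\le D:=\ell^{12}. \tag{8}$$

The covariance of $(g_i)_{i\in\mathcal I}$ is then also at most $DI$.

**Step 2: Large slopes force a large eigenvalue.** Put $\phi=2(1-\epsilon)\ell$ and $\tau=\sqrt{1+\phi}$. For $i\in\mathcal I$, define

$$z_i=\Big(I+\frac\Gamma2\Big)a_i,\qquad V_i=\frac1{v_i}\sum_{j\in\mathcal I}C_{ij}^2a_ja_j',\qquad L_i=\frac{z_i'(\bar M+\phi V_i)z_i}{\|z_i\|^2}.$$

We have $1\le a_i'z_i\le\|z_i\|\le3/2$ and $v_ia_ia_i'\preceq V_i\preceq\bar M$.

Let $\mathcal I_1$ contain the $k$ indices with the largest $L_i$, let $L=\min_{\mathcal I_1}L_i$, and let $\mathcal I_2=\mathcal I\setminus\mathcal I_1$. These objects are deterministic, and $\ell^{-2}\le L\le\tau^2D$ for large $N$. By (6), $|q_{\mathcal I_1}|$ can be included in $U$. We claim that

$$\mathbb P\big(\mu_1\le(1-\epsilon)L\big)\le N^{-\epsilon+o(1)}. \tag{9}$$

Let $\gamma_i=g_i/\sqrt{v_i}$, $w_{ij}=(z_i'a_j)^2/\|z_i\|^2$, and $Y_i=\sum_{j\in\mathcal I}w_{ij}g_j^2$. Each $Y_i$ is a Rayleigh quotient of $M_{\mathcal I}$, so $Y_i\le\mu_1$. Gaussian conditioning gives

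$$\mathbb E[M_{\mathcal I}\mid\gamma_i]=\bar M+(\gamma_i^2-1)V_i.$$

Hence $\mathbb E[Y_i\mid\gamma_i]\ge L$ when $i\in\mathcal I_1$ and $\gamma_i\ge\tau$. Define

$$\chi(x)=\min\{1,(x-\tau)_+\},\qquad W=\sum_{i\in\mathcal I_1}\chi(\gamma_i)\{Y_i-(1-\epsilon)L\}.$$

The standard normal tails at $\tau$ and $\tau+1$ are both $N^{-1+\epsilon+o(1)}$. Therefore $\mathbb EW\ge\epsilon Lk\,\mathbb P(\gamma_i>\tau+1)\ge N^{\epsilon-o(1)}$.

To bound the variance, note that for $j\in\mathcal I$, almost everywhere,

$$\frac{\partial W}{\partial g_j}=\mathbf 1_{\{j\in\mathcal I_1\}}\frac{\chi'(\gamma_j)}{\sqrt{v_j}}\{Y_j-(1-\epsilon)L\}+2g_j\sum_{i\in\mathcal I_1}\chi(\gamma_i)w_{ij}.$$

By (8), $\sum_{j\in\mathcal I}w_{ij}\le D$ and $\sum_{i\in\mathcal I}w_{ij}\le9D/4$. Let $g_*=\max_j|g_j|$ and $n=\#\{i\in\mathcal I_1:\gamma_i>\tau\}$. Then

$$Y_j\le Dg_*^2,\qquad \sum_{j\in\mathcal I}\Big\{\sum_{i\in\mathcal I_1}\chi(\gamma_i)w_{ij}\Big\}^2\le\frac94D^2n.$$

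It follows that $\|\nabla W\|^2\le N^{o(1)}(1+g_*^4)n$.

On $\{g_*^2\le10\ell\}$, this bound has expectation at most $N^{o(1)}\mathbb En=N^{\epsilon+o(1)}$. The complementary event contributes $o(1)$, by $n\le N$ and a Gaussian union bound. Thus (F1) gives $\mathrm{Var}\,W\le N^{\epsilon+o(1)}$, and Chebyshev's inequality gives $\mathbb P(W\le0)\le N^{-\epsilon+o(1)}$. Since $W>0$ implies $\mu_1>(1-\epsilon)L$, this proves (9).

**Step 3: A deterministic trade-off.** Put

$$S=\sum_{i\in\mathcal I_2}v_ia_ia_i',\qquad A_1=3\sum_{i\in\mathcal I_2}v_i^2,\qquad A_2=9\,\mathrm{tr}(S\Gamma S).$$

Fix $i\in\mathcal I_2$ and let $\alpha=a_i'z_i$. Since $L_i\le L$,

$$z_i'Sz_i+\phi v_i\alpha^2\le L\|z_i\|^2.$$

Since $\Gamma^2\preceq\Gamma$, we also have $\|z_i\|^2=2\alpha-1+\|z_i-a_i\|^2\le2\alpha-1+v_i/4$. Combining the two,

$$1-\frac{v_i}4+\frac{z_i'Sz_i}L\le2\alpha-\frac{\phi v_i}L\alpha^2\le\frac L{\phi v_i}. \tag{10}$$

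Work in an eigenbasis of $\Gamma$, with eigenvalues $d_j\in[0,1]$. Then

$$\sum_{i\in\mathcal I_2}v_iz_i'Sz_i=\sum_{j,l}S_{jl}^2\Big(1+\frac{d_j}2\Big)\Big(1+\frac{d_l}2\Big)\ge\frac98\sum_{j,l}S_{jl}^2(d_j+d_l)=\frac{A_2}4.$$

The scalar inequality used here is affine in each variable and holds at the four corners of $[0,1]^2$.

Multiply (10) by $v_i/L$, sum over $\mathcal I_2$, and use $v_i\ge v_i^2/\omega$. This gives

$$\Big(\frac1{3\omega}-\frac1{12}\Big)\frac{A_1}L+\frac14\cdot\frac{A_2}{L^2}\le\frac N\phi.$$

The two coefficients are positive and sum to $1/\{2c(\omega)\}$. Hence

$$\min\Big\{\frac{A_1}L,\frac{A_2}{L^2}\Big\}\le\frac{c(\omega)N}{(1-\epsilon)\ell}. \tag{11}$$

**Step 4: The two bounds in (5).** Write

$$M_{\mathcal I_2}y=3Sy+\Xi,\qquad \Xi=\sum_{i\in\mathcal I_2}(g_i^3-3v_ig_i)a_i.$$

The Hermite covariance identity gives $\mathbb E[(g_i^3-3v_ig_i)(g_j^3-3v_jg_j)]=6C_{ij}^3$. Also $(a_j'z_i)^2=(a_i'a_j+C_{ij}/2)^2\ge2C_{ij}\,a_i'a_j$. Therefore

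$$\mathbb E\|\Xi\|^2=6\sum_{i,j\in\mathcal I_2}C_{ij}^3\,a_i'a_j\le3\sum_{i\in\mathcal I_2}v_i\,z_i'V_iz_i\le\frac{16NL^2}{\phi^2}. \tag{12}$$

The last step uses $v_i\le z_i'V_iz_i\le9L/(4\phi)$ on $\mathcal I_2$.

The variable $\sum_{\mathcal I_2}g_i^4$ has mean $A_1$ and, by (F1), variance at most $240DN$. The variable $\|3Sy\|^2$ has mean $A_2$ and variance $162\,\mathrm{tr}\{(S\Gamma S)^2\}\le162D^4N$. By Chebyshev's inequality and (9), outside an event of probability $N^{-\epsilon+o(1)}$, both are within $N^{3/4}$ of their means and $\mu_1>(1-\epsilon)L$. In that case (5) gives

$$(1-\epsilon)|q_{\mathcal I_2}|\le\min\Big\{\frac{A_1}L,\frac{A_2}{L^2}\Big\}^{1/2}+\ell^2N^{3/8}+\frac{\|\Xi\|}L.$$

The first term is bounded by (11). The other two have second moments $O(N/\ell^2)$, using (12). By (6), so does the contribution of the excluded event. This proves (7). ∎

### B. Proof of Proposition 2.2

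Let $m=N/r\to\infty$, $\Delta=\sqrt r/C_{NT}$, and $w=\Pi y/\|\Pi y\|$. Since $\|\Pi e\|=O_p(\sqrt r)$, and both $\|\theta\|$ and $1/\|\theta\|$ are $O_p(1)$,

$$\big\|w-Z/\|Z\|\big\|=O_p(\sqrt{r/T}).$$

It therefore suffices to prove the assertions with $w$ in place of $T^{-1/2}Z$.

Rescale the target so that $y=\sqrt r\,w+y_2$ with $\Pi y_2=0$. Then $\|y_2\|^2=O_p(r)$. By conditioning, we may treat $y$ as fixed with $\|y_2\|^2=O(r)$.

**Step 1: The target is nearly an eigenvector.** Write $a_i=p_i+n_i$, where $p_i=\Pi a_i$, and let $\omega_i=\|p_i\|^2$. The vectors $\Pi x_i$ and $(I-\Pi)x_i$ are independent isotropic Gaussians in their subspaces, with

$$\frac{\|\Pi x_i\|^2}T\sim\Big(\frac\omega r+\frac{1-\omega}T\Big)\chi_r^2,\qquad \frac{\|(I-\Pi)x_i\|^2}T\sim\frac{1-\omega}T\chi^2_{T-r}. \tag{13}$$

Given $\omega_i$, the directions of $p_i$ and $n_i$ are thus independent and uniform. If $\omega=1$, then $n_i=0$ and all terms involving it vanish.

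A uniform unit vector $U$ in $\mathbb R^d$ satisfies $\mathbb Ee^{U'z}\le e^{\|z\|^2/(2d)}$. Hence $a_i'z$ is sub-Gaussian with variance proxy

$$\frac{\|\Pi z\|^2}r+\frac{\|(I-\Pi)z\|^2}{T-r}. \tag{14}$$

In particular, $\mathbb P(g_i^2>x)\le2e^{-x/4}$ for large $N$.

Let $s=N\,\mathbb E\omega_1^2/(r+2)$. By (13), $\mathbb E\omega_1$ is bounded away from zero, so $s$ is of exact order $m$. The fourth moments of the sphere give

$$N\,\mathbb E[(p_1'y)^2p_1p_1']=s(\Pi+2ww').$$

The other nonzero terms of $\mathbb E[g_1^2a_1a_1']$ are

$$\mathbb E[(n_1'y)^2p_1p_1'],\qquad 2\mathbb E[(p_1'y)(n_1'y)(p_1n_1'+n_1p_1')],\qquad \mathbb E[g_1^2n_1n_1'].$$

Each has norm $O(1/T)$, by (14) and Hölder's inequality. Thus $\mathbb EM=s(\Pi+2ww')+O(N/T)$. Moreover,

$$\mathbb E\|(M-\mathbb EM)w\|^2\le N\,\mathbb E[g_1^4(a_1'w)^2]=O(m).$$

Consequently

$$\|(M-3sI)w\|=O_p(s\Delta). \tag{15}$$

If $\mu_{K+1}\le(3-\eta)s$ for a fixed $\eta>0$, then (15) gives $\|w-P_Kw\|=O_p(\Delta)$. If $\mu_K\ge(3+\eta)s$, it gives $\|P_Kw\|=O_p(\Delta)$. We now show that the appropriate inequality holds with probability tending to one.

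**Step 2: Ordinary slopes.** Let $H=m^{1/3}$ and $J=\{i:g_i^2>H\}$. By (14) and the Cauchy–Schwarz inequality,

$$\mathbb E|J|\le2Ne^{-H/4}=o(r),\qquad \|\mathbb EM_J\|=O(me^{-H/8})=o(1). \tag{16}$$

Apply (F2) to the vectors $g_i\mathbf 1_{\{i\notin J\}}p_i$, with $\nu=H/r$. The factor block of $M_{J^c}$ differs from its mean by $O_p(H\sqrt m)=o_p(m)$.

Apply it next to $g_i\mathbf 1_{\{i\notin J\}}n_i$, with $\nu=H/(T-r)$. The complementary block has norm $O_p\{N/T+H(\sqrt{N/T}+1)\}=o_p(m)$. Positive semidefiniteness then makes the off-diagonal block $o_p(m)$. Hence

$$M_{J^c}=s(\Pi+2ww')+o_p(m). \tag{17}$$

By passing to subsequences, we may assume either $m\ge\ell^4$ throughout or $m<\ell^4$ throughout. In the first case $\rho=0$, and (16) shows that $J$ is empty with probability tending to one. Then (17) gives $\mu_2\le s+o_p(s)$, which proves (i). From now on, $m<\ell^4$.

**Step 3: Large slopes.** Now $r>N/\ell^4$. By (13) and chi-square tail bounds, $\omega_i\to\omega$ and $\|x_i\|^2/T\to1$ in probability, uniformly in $i$. In particular, $s/m\to\omega^2$.

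The variables $x_i'y/\sqrt T$ are i.i.d. $\mathcal N(0,\omega+o(1))$. Let $g_{(K)}^2$ be the $K$th largest $g_i^2$. The normal tail formula and the binomial law of the exceedance counts give

$$g_{(K)}^2=(2\omega+o_p(1))\log(N/K),\qquad g_{(1)}^2=O_p(\ell). \tag{18}$$

Choose a unit vector $w_2$ orthogonal to the factor space, of which $y_2$ is a multiple. Let $p_i^\circ$ and $n_i^\circ$ be the parts of $p_i$ and $n_i$ orthogonal to $w$ and $w_2$. By (14), their lengths converge uniformly in probability to $\sqrt\omega$ and $\sqrt{1-\omega}$.

Condition on these lengths and on all $a_i'w$ and $a_i'w_2$. This fixes $J$ and the $g_i$, while the directions of $p_i^\circ$ and $n_i^\circ$ remain independent and uniform. Since $|J|=o_p(r)$, fact (F3) applies. By polar decomposition, there are orthonormal families $(e_i)_{i\in J}$ and $(f_i)_{i\in J}$ such that:

- the $e_i$ lie in the factor space and are orthogonal to $w$;
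- the $f_i$ are orthogonal to the factor space;
- the matrix with columns $p_i^\circ+n_i^\circ$, $i\in J$, is within $o_p(1)$ of the matrix with columns $\tilde a_i=\sqrt\omega\,e_i+\sqrt{1-\omega}\,f_i$.

The omitted components satisfy $w'M_Jw+w_2'M_Jw_2=o_p(1)$, by (16). The matrices with columns $g_ia_i$ and $g_i\tilde a_i$, $i\in J$, therefore differ by $o_p(\sqrt\ell)$ and have norm $O_p(\sqrt\ell)$. Together with (17), this gives

$$M=M_0+o_p(m+\ell),\qquad M_0=s(\Pi+2ww')+\sum_{i\in J}g_i^2\tilde a_i\tilde a_i'. \tag{19}$$

**Step 4: The threshold.** The matrix $M_0$ has eigenvalue $3s$ along $w$. On the plane of $e_i$ and $f_i$, its larger eigenvalue is $sF(g_i^2/s)$, where

$$F(x)=\tfrac12\Big\{1+x+\sqrt{(1+x)^2-4(1-\omega)x}\Big\}.$$

All its other eigenvalues are at most $s$. The function $F$ is continuous and strictly increasing on $[0,\infty)$, satisfies $F(x)\ge\max(1,x)$, and equals $3$ at $x=6/(2+\omega)$. By (18), $g_{(K)}^2/s\to2\rho/\omega$ in probability. This limit equals $6/(2+\omega)$ exactly when $\rho=c(\omega)$.

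Suppose $\rho<c(\omega)$. Since $\log(N/K)\ge(1-\kappa)\ell$, we have $\ell=O(m)$. The $(K+1)$th eigenvalue of $M_0$ is at most $sF(g_{(K)}^2/s)$. Thus (19) gives $\mu_{K+1}\le(3-\eta)s$ with probability tending to one, for some $\eta>0$. This proves (i).

Suppose $\rho>c(\omega)$. With probability tending to one, the $K$ largest $g_i^2$ exceed $H$, so their indices belong to $J$. The $K$th eigenvalue of $M_0$ is then at least $sF(g_{(K)}^2/s)$. With probability tending to one, this is at least $\max\{(3+2\eta)s,\,g_{(K)}^2\}$ for some $\eta>0$. The error in (19) is of smaller order than this maximum. Hence $\mu_K\ge(3+\eta)s$ with probability tending to one, which proves (ii).

For (iii), under any value of $m$, the vector $\sum_ig_ia_i$ has mean

$$\frac{N\,\mathbb E\omega_1}{\sqrt r}\,w+O\Big(\frac{N\sqrt r}T\Big)$$

and total variance $O(N)$. Its angle with $w$ is therefore $O_p(\Delta)$. ∎

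### C. Proof of Proposition 2.3

Let $A=(a_1,\dots,a_N)$ and $D_g=\mathrm{diag}(g_1,\dots,g_N)$. The nonzero eigenvalues of $M$ are those of $D_gA'AD_g\succeq\psi D_g^2$. Hence $\mu_K\ge\mu:=\psi g_{(K)}^2$. If $\mu>0$, then

$$\tfrac12P_K\preceq M(M+\mu I)^{-1}=AD_g(D_gA'AD_g+\mu I)^{-1}D_gA'.$$

For any $z$, with $b=A'z$, we obtain

$$\|P_Kz\|^2\le\frac2\psi\sum_i\frac{b_i^2g_i^2}{g_i^2+g_{(K)}^2},\qquad \|P_Kz\|^2\le\frac{\|b\|^2}\psi. \tag{20}$$

The second bound holds even if $\mu=0$, because $P_K\preceq A(A'A)^{-1}A'$.

Write $y=\Gamma^{1/2}\zeta$ with $\zeta$ standard normal. The matrix $\Gamma^{1/2}AA'\Gamma^{1/2}$ has trace at most $N$, so at most $N/\ell^2$ of its eigenvalues exceed $\ell^2$. Split $\zeta$ into its projection on the corresponding eigenvectors and the remainder. This gives $y=y_1+y_2$ with independent parts, where $\mathbb E\|y_1\|^2\le N/\ell^2$ and $b=A'y_2$ has covariance at most $\ell^2I$. By the triangle inequality in $L^2$, it suffices to prove the stated bound for $\mathbb E\|P_Ky_2\|^2$.

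Let $\nu_i=\mathbb Eb_i^2\le1$. Let $\mathcal I_1$ index the $k$ largest values, and put $\nu=\min_{\mathcal I_1}\nu_i$. If $\nu<\ell^{-2}$, then $\mathbb E\|b\|^2=O(N/\ell^2)$, and the second bound in (20) finishes the proof.

Otherwise, fix $0<\epsilon<1-\kappa$, put $\tau^2=2(1-\kappa-\epsilon)\ell$, and condition on $y_1$. For $i\in\mathcal I_1$, let $\gamma_i=\pm b_i/\sqrt{\nu_i}$, with the sign of $a_i'y_1$ (either sign if this is zero). These variables are standard normal with covariance at most $\ell^4I$. Moreover, $\gamma_i>\tau$ implies $g_i^2\ge\nu\tau^2$.

With $\chi(x)=\min\{1,(x-\tau)_+\}$, the sum $\sum_{\mathcal I_1}\chi(\gamma_i)$ has mean $N^{\kappa+\epsilon+o(1)}$. By (F1), its variance is at most $N^{\kappa+\epsilon+o(1)}$. It is therefore at least $K$ outside an event of probability $N^{-\epsilon+o(1)}$, and then $g_{(K)}^2\ge\nu\tau^2$.

On the excluded event, use the second bound in (20) and $\mathbb E\|b\|^4\le3N^2$. Elsewhere, use the first bound, with $\mathbb E[b_i^2g_i^2]\le3\nu\omega$ for $i\notin\mathcal I_1$. This gives

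$$\mathbb E\|P_Ky_2\|^2\le\frac2\psi\Big(k+\frac{3\omega N}{\tau^2}\Big)+N^{1-\epsilon/2+o(1)}.$$

Letting $\epsilon\downarrow0$ completes the proof. ∎

### D. Proof of Proposition 2.4

Let $e_j=G_{(j)}/\sqrt T$, $e_*=\varepsilon/\sqrt T$, and $\xi=\sum_{j=2}^r(e_j'y)e_j$. For almost every $y$, both $e_1'y$ and $\xi$ are nonzero. Rescale so that $e_1'y=1$. We work in the span of $e_1,\dots,e_r,e_*$, and all orders refer to $\delta\to0$ with $y$ fixed.

Each predictor is proportional to $e_1+b_i$, where $b_i$ is $\pm\delta e_j$ or $\beta e_*$. Hence

$$M=\sum_iw_i(e_1+b_i)(e_1+b_i)'=\begin{pmatrix}W&d'\\d&B\end{pmatrix},\qquad w_i=\frac{(1+b_i'y)^2}{(1+\|b_i\|^2)^2}=1+2b_i'y+O(\delta^2),$$

where the blocks refer to $e_1$ and its complement. Summing over the pairs of signs gives

$$W=N+O(\delta),\qquad d=\{\beta+O(\delta^2)\}e_*+4\delta^2\xi+O(\delta^3),$$

$$B=2\delta^2\sum_{j=2}^re_je_j'+\{\beta^2+O(\delta^3)\}e_*e_*'+O(\delta^4).$$

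Since $\beta^2(1-1/N)=2\delta^2(1-\sqrt\delta)$, the Schur complement $C=B-dd'/W\succeq0$ satisfies

$$\frac C{2\delta^2}=I+E+O(\delta^2),\qquad E=-\{\sqrt\delta+O(\delta)\}e_*e_*'-\frac{2\beta}N(e_*\xi'+\xi e_*'). \tag{21}$$

The matrix $E$ vanishes off the plane of $e_*$ and $\xi$. On that plane it equals

$$\begin{pmatrix}-a&-b\\-b&0\end{pmatrix},$$

with $a\sim\sqrt\delta$ and $|b|$ of exact order $\delta$. Its only positive eigenvalue is asymptotic to $b^2/a$, which is of exact order $\delta^{3/2}$. The associated eigenvector converges, up to sign, to $\xi/\|\xi\|$.

We now transfer this to $M$. Since $M\to Ne_1e_1'$, its first eigenvector converges to $\pm e_1$. Interlacing gives $\mu_2\le\|B\|=O(\delta^2)$.

Let $v_0$ be a leading unit eigenvector of $C$, and consider the vectors $(x-z\,d'v_0/W,\ zv_0)$ for real $x$ and $z$. On this two-dimensional space, the quadratic form of $M$ is $Wx^2+\|C\|z^2$, and the squared length is at most $2x^2+\{1+O(\delta^2)\}z^2$. The Courant–Fischer theorem gives

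$$\mu_2\ge\|C\|-O(\delta^4).$$

Let $(u_0,v)$ be the second unit eigenvector of $M$. Its first coordinate satisfies $u_0=-d'v/(W-\mu_2)=O(\delta)$. Also,

$$v'Cv\ge v'\Big(B-\frac{dd'}{W-\mu_2}\Big)v=\mu_2\|v\|^2\ge\{\|C\|-O(\delta^4)\}\|v\|^2.$$

By (21), the Rayleigh quotient of $E$ at $v$ is within $O(\delta^2)$ of its maximum. The gap below that maximum is at least of order $\delta^{3/2}$, so $v\to\pm\xi/\|\xi\|$. Therefore $P_2y\to e_1+\xi=\Pi y$. ∎

### E. Proofs of the Corollaries

**Corollary 2.1.** Conditional on the panel, $y/\sqrt{T/r+\sigma^2}$ has covariance $\Pi+d(I-\Pi)$, where $0\le d\le\sigma^2r/T\to0$. Proposition 2.1 and the continuity of $c$ give

$$Q_1\le(T/r+\sigma^2)\{c(\omega)+o_p(1)\}N/\ell.$$

Since $r\to\infty$, we have $\|y\|^2/T\to1+\sigma^2$ and $\|Z\|^2/T\to1$ in probability. This proves the first claim.

Put $R_*=(1+\sigma^2)^{-1/2}$. The angle between $Z$ and $y$ converges in probability to $\arccos R_*$. Suppose $\rho>c(\omega)$. By the triangle inequality for angles between lines, the angle between the first s-PCA factor and $Z$ is at least

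$$\arccos\big(R_*\sqrt{c(\omega)/\rho}\big)-\arccos R_*-o_p(1).$$

The limit is positive, which proves the second claim. ∎

**Corollary 3.1.** We may take $\sigma=1$. By Proposition 2.1 with $\Gamma=I$ and $\omega=1$, uniformly over panels, $Q_1\le(1+o_p(1))N/\ell=o_p(T)$. Hence

$$t^2=\frac{(T-1)Q_1}{\|y\|^2-Q_1}=Q_1(1+o_p(1)),$$

which settles $b>1$.

For $b<1$, choose $\rho\in(b^2,1)$ and draw the panel from Assumption 2.3 with $\omega=1$ and $r=\lfloor\rho N/\ell\rfloor$. The predictors lie in the factor space, so $M$ depends on $y$ only through $\Pi y$. Proposition 2.2(i), applied to the noiseless target $\sqrt{r/T}\,\Pi y$, gives

$$Q_1=(1+o_p(1))\|\Pi y\|^2=(\rho+o_p(1))N/\ell.$$

The rejection probability averaged over these panels tends to one, and so does its supremum. ∎

**Corollary 3.2.** Identify the span of the centered predictors and factors with a Euclidean space, using covariance as the inner product. Let $\Pi$ project on the factors, and take $y\sim\mathcal N(0,\Pi)$. Then Assumption 2.1 holds, and (2) defines the population s-PCA factor for the target direction $y/\|y\|$. That direction is uniform and independent of $\|y\|$, and $\mathbb E\|y\|^2=r$. Hence

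$$\mathbb EQ_1=r\,\mathbb E_\theta\,\mathrm{Corr}^2(f_\theta,\theta'G_t),$$

and Proposition 2.1 gives the bound. ∎
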